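\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\val}{\operatorname{val}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Polynomial-Time Omega-Regular Synthesis, up to an Input Margin, for Fully Actuated Stochastic Systems of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns optimal control of discrete-time stochastic systems $x^+=\cF_a(x)+u+w$ against omega-regular specifications. Here $a$ is one of finitely many modes, the maps $\cF_a$ are Lipschitz, and $u$ ranges over a scaled polytope $\rho U$ with the origin in its interior. Labels are polyhedral. The noise has bounded support and a piecewise polynomial density, possibly multiplied by the exponential of a polynomial. No stability, mixing or absorption property is assumed. In every fixed dimension, we compute certified bounds on the optimal satisfaction probability and a description of an admissible controller. From every initial state, this controller performs within $\eps$ of every history-dependent controller with inputs in $(\rho-\delta)U$. The running time is polynomial in the size of the specification automaton, in $1/\delta$ and in $\log(1/\eps)$. For all but countably many $\rho$, refinement closes the gap between the bounds, and for almost every $\rho$ it does so at a linear rate. The main tool is a polynomial-time approximation algorithm for Rabin objectives in finite-state decision processes whose transition probabilities are polynomial functions of a continuous input of fixed dimension and may vanish. In general our controller uses a counter, and we do not bound its on-line cost. For independent noise components on intervals and rectangular labels, a lookup table computed in time polynomial in $1/\delta$ and $1/\eps$ suffices. Examples show that optimal policies need not exist, that finite memory can lose all of the probability, and that the margin cannot be removed when the dynamics are accessed through evaluations.
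\end{abstract}
\end{frontmatter}

\section{Introduction}

A system that runs indefinitely is usually required to do some things again and again and other things never. Such requirements are $\omega$-regular. When the dynamics are stochastic, the designer wants a controller that meets the requirement with nearly the largest possible probability, together with a certificate that no controller does much better. Finite abstractions supply valid bounds on this probability. Whether the bounds can be made to meet, and at what cost, is much less clear. The difficulty is greatest for noise of bounded support, because an arbitrarily small abstraction error can then switch a transition on or off and move an infinite-horizon probability from $1$ to $0$.

Dutreix, Huh and Coogan \cite{DHC} posed this problem for systems $x^+=\cF(x)+u+w$ with a continuous input set. They abstract the system by a controlled interval-valued Markov chain, search it for winning components, and refine the partition. Their search is exponential in the worst case, and their reachability step treats non-convex programs heuristically. They leave convergence open and note that the existence of optimal policies is unknown. Both of their continuous-input experiments were stopped before reaching the target precision.

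Later work gives partial answers. Majumdar et al.\ \cite{MMSS} compute sound lower bounds for parity objectives with finitely many inputs, and leave open which policies suffice for optimality. Meng and Liu \cite{ML1,ML2} place a finite abstraction between a system and a randomly perturbed copy of it, which does not give convergence to the nominal optimum. Gracia and Lahijanian \cite{GL} prove convergence of refinement for finitely many inputs and a finite horizon. Delimpaltadakis et al.\ \cite{DLML} treat interval models with continuous inputs over a finite horizon, with tractability under convexity conditions. Grover et al.\ \cite{GKMW} obtain converging bounds for reachability under an absorption assumption. We know of no earlier method that is complete for continuous inputs, bounded noise and arbitrary $\omega$-regular objectives.

We give such a method for fully actuated systems of fixed dimension, under Assumptions \ref{as:geo}--\ref{as:noise} below. A small part $\delta$ of the input range is spent on cancelling the variation of the dynamics within a cell. The abstraction then has no error in its transition probabilities, but each of its states has a continuum of actions with arbitrarily small probabilities. Most of the work lies in solving such a model. The contributions are as follows.
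\begin{itemize}
\item Theorem \ref{th:chain} approximates Rabin values in polynomial time in finite-state models whose transition probabilities are piecewise polynomial in an input of fixed dimension. Neither convexity nor a fixed transition graph is required. The key step is Lemma \ref{lem:trap}: collapsing the \emph{limit components} leaves a problem that can be solved with polynomially many bits of precision.
\item Theorem \ref{th:main} solves the synthesis problem up to an input margin $\delta$ and a tolerance $\eps$, in time polynomial in the automaton size, $1/\delta$ and $\log(1/\eps)$.
\item Theorem \ref{th:ref} shows that refinement terminates with a certified near-optimal controller, with no margin left, for all but countably many input bounds. The rate is linear for almost every bound.
\item Theorem \ref{th:rect} shows that lookup tables suffice for rectangular labels and independent noise components, as in the case study of \cite{DHC}.
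\item Propositions \ref{pr:cell}--\ref{pr:query} show that controllers with one input per cell can fail on every partition, that optimal policies need not exist and infinite memory can be necessary, and that our number of evaluations of the dynamics has optimal order in $\delta$.
\end{itemize}

Several ingredients come from earlier work. Steering a whole cell to a common target point is due to Badings et al.\ \cite{Bad}, who use finitely many targets for linear systems and reach-avoid tasks. Completeness up to a margin follows the idea of Liu \cite{Liu} for non-stochastic systems. Definition \ref{def:push} and Lemma \ref{lem:nav} adapt the limit-sure analysis of concurrent games \cite{AHK,AH}, and Proposition \ref{pr:mem} is a geometric form of a phenomenon found there. Values of such games with finitely many actions were recently approximated in polynomial time \cite{Conc}; we do not use that result. Collapsing end components \cite{HM}, using the ellipsoid method for interval models \cite{CHK}, and stability under relative perturbations \cite{Sol,Cha} are also established techniques.

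Section 2 collects the tools we cite, and Section 3 states the problem. Section 4 solves finite-state models with continuous inputs, and Section 5 applies the solution to continuous-state systems. Section 6 studies three examples, and Section 7 concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the maximum norm and $B=[-1,1]^n$. The dimension $n$ is fixed throughout, and exponents in running times may depend on it. Polynomials are given by all of their coefficients.

A \emph{deterministic Rabin automaton} (DRA) $\mathcal A$ over an alphabet $\Sigma$ has a finite state set $S$, an initial state, a transition function $\theta:S\times\Sigma\to S$ and pairs $(E_i,F_i)$ of subsets of $S$. A sequence of states is \emph{accepting} if, for some $i$, it visits $F_i$ infinitely often and $E_i$ finitely often. DRAs recognize exactly the $\omega$-regular properties \cite{BK}.

Two nonnegative vectors or functions $p,p'$ are \emph{$\eta$-close} if $e^{-\eta}p\le p'\le e^{\eta}p$ pointwise. We use five standard facts.

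\begin{fact}[Conditional Borel--Cantelli lemma \cite{Dur}]\label{f:levy}
Let the events $H_k$ be adapted to a filtration $(\mathcal G_k)$. Almost surely, infinitely many $H_k$ occur if and only if $\sum_k\Pr(H_{k+1}\mid\mathcal G_k)=\infty$.
\end{fact}

\begin{fact}[{\cite[Ch.~6, \S3]{FW}}]\label{f:fw}
Let two Markov chains on the same $N$ states have $\eta$-close rows, and let $X,X'$ be disjoint sets of states. From any state, their probabilities of hitting $X$ before $X'$ are $2N\eta$-close.
\end{fact}

Indeed, these probabilities are ratios of sums over spanning forests, and each term is a product of at most $N$ transition probabilities.

\begin{fact}[\cite{BK,CAH}]\label{f:mdp}
A Markov decision process (MDP) with finitely many states and actions and a reachability or Rabin objective has a deterministic memoryless policy that is optimal from every state, among all randomized history-dependent policies. For rational data, this policy and its value are computable in polynomial time.
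\end{fact}

\begin{fact}[{\cite[Ch.~14]{BPR}}]\label{f:alg}
Let $\Delta\subset\mathbb R^n$ be a rational simplex and $\pi_1,\pi_2$ rational polynomials. The following can be done in polynomial time.

(a) If $\pi_1,\pi_2\ge0$ on $\Delta$, decide whether $\inf\{\pi_1(y)/\pi_2(y):y\in\Delta,\ \pi_2(y)>0\}$ is zero, and otherwise compute a positive rational lower bound for it. Here $\inf\emptyset=\infty$.

(b) Decide whether $\pi_1(y)>0$ for some $y\in\Delta$, and if so find a rational such $y$.
\end{fact}

Both parts follow from quantifier elimination with a fixed number of variables. The infimum in (a), if finite, and the maximum in (b) are algebraic numbers of polynomial degree and bit size. If positive, they are therefore at least $2^{-\mathrm{poly}}$, and the point in (b) is found by bisection.

\begin{fact}[{Ellipsoid method \cite[Thm.~3.2.1]{GLS}}]\label{f:ell}
Suppose a polynomial-time procedure, given a rational $g\in[0,2]^m$, either accepts $g$ or returns a rational linear inequality that $g$ violates. Let $0<\kappa<1$. With a number of calls and bit operations polynomial in $m$, $\log(1/\kappa)$ and the size of the procedure's data, one can find either an accepted point, or a list of returned inequalities whose solution set in $[0,2]^m$ contains no cube of side $\kappa$.
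\end{fact}

\section{Problem Formulation}

We study the system
\begin{equation}\label{eq:sys}
x[k+1]=\cF_{a[k]}(x[k])+u[k]+w[k],\qquad a[k]\in A,\quad u[k]\in\rho U,
\end{equation}
on a domain $D\subset\mathbb R^n$ with a Borel labeling $L:D\to\Sigma$. The set of modes $A$ is finite, the \emph{input bound} $\rho$ lies in $[0,\bar\rho]$, and the $w[k]$ are independent with common density $f$. One mode gives the continuous-input model of \cite{DHC}, and $\rho=0$ gives a switched system.

\begin{assumption}\label{as:geo}
$U$ is a rational convex polytope containing $B$. The domain $D$ is a rational box, divided into finitely many rational polytopes on whose interiors $L$ is constant. Moreover, $\cF_a(D)+\bar\rho U+\operatorname{supp}f\subseteq D$ for all $a$.
\end{assumption}

\begin{assumption}\label{as:lip}
Each $\cF_a$ is Lipschitz with a known constant $\ell\ge1$, and an oracle evaluates it at rational points to any requested precision.
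\end{assumption}

\begin{assumption}\label{as:noise}
The density $f$ is proportional to $e^{\psi}f_0$, where $\psi$ is a rational polynomial. The function $f_0\ge0$ is a rational polynomial on the interior of each of finitely many non-overlapping rational polytopes, and is zero elsewhere.
\end{assumption}

The condition $B\subseteq U$ expresses full actuation; any polytope with the origin in its interior satisfies it after rescaling $\rho$. If trajectories are clipped to a smaller box, as in \cite{DHC}, we take the unclipped value as the state and compose $\cF_a$ and $L$ with the clipping map. Assumption \ref{as:noise} covers uniform, triangular and truncated Gaussian noise, correlated or not. The \emph{size} of an instance is the bit length of its rational data and of the DRA. The number of modes, the degrees and an integer bound for $|\psi|$ on $\operatorname{supp}f$ are counted in unary.

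A \emph{$\rho$-policy} $\mu$ is a Borel map from finite paths to $A\times\rho U$. Let $J_\mu(x,s)$ be the probability, when $x[0]=x$, that $\mathcal A$ started in $s$ accepts $L(x[1])L(x[2])\ldots$. The policy may depend on $s$. Define
\[
V_\rho(x,s)=\sup\{J_\mu(x,s):\mu\text{ is a $\rho$-policy}\},
\]
which is nondecreasing in $\rho$. Minimization reduces to maximization for a DRA of the complement.

\medskip\noindent\textbf{Problem 1}: \emph{Given $\eps_{thr}>0$, find a $\rho$-policy $\mu$ and certify that $J_\mu\ge V_\rho-\eps_{thr}$ on $D\times S$.}

\medskip\noindent We divide this problem in two.

\medskip\noindent\textbf{Subproblem 1.1}: \emph{Given a margin $\delta>0$ and a tolerance $\eps>0$, compute functions $\underline v,\overline v$ and a $\rho$-policy $\mu$ such that, on $D\times S$,}
\begin{equation}\label{eq:goal}
V_{\rho-\delta}-\eps\ \le\ \underline v\ \le\ J_\mu\ \le\ V_\rho\ \le\ \overline v\ \le\ V_{\rho+\delta}+\eps .
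\end{equation}

\noindent\textbf{Subproblem 1.2}: \emph{Determine for which $\rho$, and how fast, $\max(\overline v-\underline v)$ tends to zero with $\delta$ and $\eps$.}

\medskip Our abstractions are of the following type.

\begin{definition}[Controlled Chain]
A \emph{controlled chain} consists of a set $Z$ of $N$ states, Rabin pairs $(E_i,F_i)$ of subsets of $Z$, and for each $z\in Z$ a nonempty set $\cP(z)$ of probability vectors on $Z$, called \emph{rows}. A \emph{run} is a process $(z_k)$, adapted to some filtration $(\mathcal G_k)$, such that the conditional law $p_k$ of $z_{k+1}$ given $\mathcal G_k$ lies in $\cP(z_k)$ almost surely. The \emph{value} $\val(z)$ is the supremum of the acceptance probability over runs from $z$. The chain is \emph{polynomial} if each $\cP(z)$ is given as a finite union of images of rational simplices in $\mathbb R^n$ under rational polynomial maps.
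\end{definition}

A policy of a chain selects a row after each finite path, and is \emph{memoryless} if the row depends only on the last state. We write $p(X)=\sum_{z\in X}p(z)$ and $p\cdot g=\sum_zp(z)g(z)$.

\section{CONTROLLER SYNTHESIS FOR CONTROLLED CHAINS}

\subsection{LIMIT COMPONENTS}

With infinitely many rows, a controller may be able to move around a set with an arbitrarily small risk of leaving it, though never with zero risk. End components must therefore be replaced by a weaker notion.

\begin{definition}[Limit Component]\label{def:push}
For $X\subseteq C\subseteq Z$, a state $z$ \emph{pushes into $X$ within $C$} if
\[
\inf\{p(Z\setminus C)/p(X):p\in\cP(z),\ p(X)>0\}=0 .
\]
A nonempty set $C$ is a \emph{limit component} if, for every nonempty $X\subsetneq C$, some $z\in C\setminus X$ pushes into $X$ within $C$. It is \emph{closed} if also $\inf_{p\in\cP(z)}p(Z\setminus C)=0$ for every $z\in C$.
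\end{definition}

Pushing is preserved when $X$ or $C$ is enlarged. Every singleton is a limit component. A limit component with at least two states is closed, as one sees by taking $X=C\setminus\{z\}$.

\begin{algorithm}[H]
\caption{Maximal Limit Components in $Z'\subseteq Z$}\label{alg:lc}
\begin{algorithmic}[1]
\STATE Start with the single block $Z'$.
\STATE For each block $C$ and each $t\in C$, start from $X=\{t\}$ and add states of $C$ that push into $X$ within $C$ until no more can be added.
\STATE If some resulting $X$ differs from its block $C$, replace $C$ by $X$ and $C\setminus X$ and return to line 2. Otherwise output the blocks.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:lc}
The maximal limit components contained in $Z'$ partition $Z'$, and Algorithm \ref{alg:lc} outputs them. For a polynomial chain it runs in polynomial time.
\end{lemma}
\begin{proof}
Every limit component $C'\subseteq Z'$ stays inside one block. Otherwise some split of a block $C\supseteq C'$ would have $\emptyset\ne X\cap C'\ne C'$. A state of $C'\setminus X$ would then push into $X\cap C'$ within $C'$, hence into $X$ within $C$, and would have been added to $X$.

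Every final block $C$ is a limit component. Given a nonempty $X'\subsetneq C$, grow $X$ from some $t\in X'$. The first state added outside $X'$ pushes into a subset of $X'$, and so into $X'$.

There are fewer than $N$ splits, and Fact \ref{f:alg}(a) decides pushing.
\end{proof}

\begin{lemma}[Navigation]\label{lem:nav}
Let $C$ be a limit component, $t\in C$ and $\tau>0$. Under some memoryless policy, $t$ is reached before $C$ is left with probability at least $1-\tau$, from every state of $C$. Under this policy, every state of $C$ has a path of positive probability to $t$ inside $C$.
\end{lemma}
\begin{proof}
List $C$ as $z^0=t,z^1,\dots,z^m$ so that $z^i$ pushes into $X_{i-1}=\{z^0,\dots,z^{i-1}\}$ within $C$. Put $\tau_0=\tau$. For $i=1,\dots,m$ in turn, choose $p^i\in\cP(z^i)$ and define $a_i,\tau_i$ so that
\begin{equation}\label{eq:nav}
a_i=p^i(X_{i-1}),\qquad p^i(Z\setminus C)<a_i\tau_{i-1}/2,\qquad\tau_i=a_i\tau_{i-1}/4 .
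\end{equation}
Each $a_i$ is positive, which gives the paths to $t$.

Let $d_i$ be the largest probability, over starting states in $C$, of failing to reach $X_i$ before leaving $C$. Then $d_m=0$. From $z^i$, let a \emph{trial} consist of one step, followed by the passage back to $X_i$ if that step lands in $C\setminus X_i$. A trial ends in $X_{i-1}$ with probability at least $a_i$, fails with probability at most $a_i\tau_{i-1}/2+d_i$, and otherwise ends at $z^i$. Hence
\[
d_{i-1}\le d_i+\tau_{i-1}/2+d_i/a_i .
\]
So $d_i\le\tau_i$ implies $d_{i-1}\le\tau_{i-1}$, and $d_0\le\tau$ follows by downward induction.
\end{proof}

\begin{lemma}\label{lem:inf}
In any run, the set $\mathrm{Inf}$ of states visited infinitely often is almost surely a closed limit component.
\end{lemma}
\begin{proof}
Suppose $C\neq\emptyset$ is not a limit component. Then there are a nonempty $X\subsetneq C$ and $c>0$ with $p(Z\setminus C)\ge c\,p(X)$ for all $z\in C\setminus X$ and $p\in\cP(z)$. On the event $\mathrm{Inf}=C$, the run moves from $C\setminus X$ to $X$ infinitely often. By Fact \ref{f:levy}, almost surely on this event, $\sum_k\mathbf 1[z_k\in C\setminus X]\,p_k(X)=\infty$, and so $\sum_kp_k(Z\setminus C)=\infty$. If instead $C$ is a limit component that is not closed, the last sum also diverges on $\mathrm{Inf}=C$, because infinitely many of its terms exceed a positive constant. In both cases Fact \ref{f:levy} gives infinitely many visits to $Z\setminus C$. Thus $\Pr(\mathrm{Inf}=C)=0$.
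\end{proof}

A \emph{winning component} is a maximal limit component in $Z\setminus E_i$ that is closed and meets $F_i$, for some $i$. Let $\cW$ be the union of the winning components. Any closed limit component that avoids $E_i$ and meets $F_i$ lies in $\cW$. Indeed, the maximal limit component in $Z\setminus E_i$ containing it either equals it or has at least two states, and is closed in both cases.

\begin{definition}[Staged Policy]
A \emph{staged policy} $\sigma=(\sigma_0,\tau)$, with $0<\tau\le1/2$, follows the memoryless policy $\sigma_0$ until it enters $\cW$. It then fixes a winning component $C$ containing the current state, the corresponding index $i$, and a state $t\in C\cap F_i$. In round $j=1,2,\ldots$ it navigates to $t$ by Lemma \ref{lem:nav} with tolerance $\tau2^{-j}$, and then plays once a row $p\in\cP(t)$ with $p(Z\setminus C)<\tau2^{-j}$. After leaving $C$ it plays arbitrarily. We put
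\[
\low_\sigma(z)=\Pr\nolimits_{\sigma_0}(\text{reach $\cW$ from $z$})-2\tau .
\]
\end{definition}

\begin{theorem}\label{th:red}
In every controlled chain, a staged policy $\sigma$ is accepted with probability at least $\low_\sigma$, and $\val(z)$ is the supremum over memoryless policies of the probability of reaching $\cW$ from $z$. Moreover:

(a) $\val(z)=\sup_{p\in\cP(z)}p\cdot\val$ for all $z$.

(b) $\val\le g$ for every $g\ge0$ such that $g=1$ on $\cW$ and $p\cdot g\le g(z)$ for all $z\notin\cW$ and $p\in\cP(z)$.
\end{theorem}
\begin{proof}
Round $j$ fails with probability at most $2\tau2^{-j}$. If no round fails, the path stays in $C$ and visits $t$ infinitely often, so it is accepting. This proves the first claim.

Let $R_0=\mathbf 1_{\cW}$, and let $R_{k+1}(z)$ be $1$ on $\cW$ and $\sup_{p\in\cP(z)}p\cdot R_k$ elsewhere. The $R_k$ increase to a limit $R$. By induction, no run reaches $\cW$ within $k$ steps with probability above $R_k$. By Lemma \ref{lem:inf}, almost every accepting path reaches $\cW$. So $\val\le R$.

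Conversely, $R_k$ can be approached using finitely many rows. By Fact \ref{f:mdp}, $R$ is therefore the supremum of the reachability probabilities of memoryless policies. Staged policies with $\tau\to0$ give $\val\ge R$.

Statement (a) holds outside $\cW$ by passing to the limit in the recursion, and on $\cW$ because winning components are closed. Statement (b) holds because $R_k\le g$ by induction.
\end{proof}

\begin{lemma}[Relative Perturbations]\label{lem:rel}
Consider two chains with the same states and Rabin pairs, with rows $\cP$ and $\cP'$. Suppose each row in $\cP(z)$ is $\eta$-close to a row in $\cP'(z)$, and let $\gamma\ge e^{2N\eta}-1$. Then $\val\le\val'+\gamma$. If each row used by a staged policy $\sigma$ of the first chain is replaced by an $\eta$-close row, the acceptance probability is at least $\low_\sigma-2\gamma$.
\end{lemma}
\begin{proof}
Pushing and closedness pass from the first chain to the second, so $\cW\subseteq\cW'$. Theorem \ref{th:red} and Fact \ref{f:fw} then give $\val\le(1+\gamma)\val'$.

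For the second claim, Fact \ref{f:fw} shows that the probability of reaching $\cW$ drops by at most $\gamma$. The paths in Lemma \ref{lem:nav} survive, so each navigation still ends almost surely at $t$ or outside $C$. By Fact \ref{f:fw}, round $j$ now fails with probability at most $(1+\gamma)2\tau2^{-j}$. The total additional loss is at most $\gamma+2\tau\gamma\le2\gamma$.
\end{proof}

\subsection{REACHABILITY MAXIMIZATION}

Theorem \ref{th:red}(b) suggests a linear program with infinitely many constraints. However, near-optimal policies can take arbitrarily long to reach $\cW$, so a small error in the constraints need not mean a small error in the value. We show that limit components are the only source of this ill-conditioning.

Call the maximal limit components in $Z\setminus\cW$ \emph{classes}, and let $m$ be their number. We assume $m\ge1$, since otherwise $\val\equiv1$. The \emph{quotient} has the classes as states, together with absorbing states $\top$, which represents $\cW$, and $\bot$. Each $z$ in a class $K$ and each $p\in\cP(z)$ with $p(Z\setminus K)>0$ define an \emph{exit law} $\bar p$ of $K$. It is the law of the next quotient state under $p$, conditioned on leaving $K$. The actions of $K$ are its exit laws and a jump to $\bot$.

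\begin{lemma}\label{lem:trap}
For every nonempty set of classes, with union $C$, some class $K\subseteq C$ satisfies
\begin{equation}\label{eq:trap}
\inf\{p(Z\setminus C)/p(Z\setminus K):z\in K,\ p\in\cP(z),\ p(Z\setminus K)>0\}>0 .
\end{equation}
For a polynomial chain, one can compute in polynomial time a rational $T\ge1$ that bounds the expected absorption time of the quotient under every policy.
\end{lemma}
\begin{proof}
Suppose the infimum is zero for every class $K\subseteq C$. For each such $K$, take a minimizing sequence of rows. Passing to a subsequence, we may assume that the rows belong to a single state and that their exit laws converge to some $\bar p_K$. This probability vector is supported on the classes in $C$ other than $K$.

Draw an edge $K\to K'$ when $\bar p_K(K')>0$. Let $C'$ be the union of a bottom strongly connected component of this graph. Every vertex has an outgoing edge and there are no loops, so $C'$ contains at least two classes. We show that $C'$ is a limit component, which contradicts the maximality of the classes.

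Let $\emptyset\ne X\subsetneq C'$. If $\emptyset\neq X\cap K\neq K$ for some class $K$, then a state of $K\setminus X$ pushes into $X\cap K$ within $K$, hence into $X$ within $C'$. Otherwise $X$ is a union of classes, and some class $K\subseteq C'\setminus X$ has an edge into $X$. Along the sequence chosen for $K$, the ratio $p(Z\setminus C')/p(X)$ tends to $0/\bar p_K(X)=0$. So a state of $K$ pushes into $X$ within $C'$. This proves the first claim.

Now start with all classes and repeatedly remove one that satisfies \eqref{eq:trap} for the union of the remaining ones. Fact \ref{f:alg}(a) finds these classes, together with a common rational lower bound $\beta\in(0,1]$ of polynomial bit size. Every action of a class leads, with probability at least $\beta$, to an absorbing state or to a class removed earlier. So absorption occurs within $m$ steps with probability at least $\beta^m$, from any state and under any policy. Take $T=m\beta^{-m}$.
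\end{proof}

\begin{theorem}\label{th:chain}
Fix $n$. Given a polynomial controlled chain and a rational $\eps\in(0,1]$, one can compute rational vectors $\underline v,\overline v$ and a description of a staged policy $\sigma$ such that
\[
\underline v\le\low_\sigma\le\val\le\overline v\le\underline v+\eps ,
\]
in time polynomial in the size of the chain and $\log(1/\eps)$.
\end{theorem}
\begin{proof}
Compute $\cW$, the classes and $T$ by Lemma \ref{lem:lc}, Fact \ref{f:alg}(a) and Lemma \ref{lem:trap}. A vector $g\in[0,2]^m$ indexed by classes is extended by $g(\top)=1$ and $g(\bot)=0$, and is also viewed as a function on $Z$. Write $|g|$ for the sum of its $m$ entries, and put $\kappa=\eps/(8mT)$.

\emph{Separation.} Fix a rational $\lambda\in[0,m]$, and apply Fact \ref{f:ell} to the following procedure. If $|g|>\lambda$, return the inequality $|g|\le\lambda$. Otherwise use Fact \ref{f:alg}(b) to search, over all classes $K$ and all $z\in K$, for a rational row $p\in\cP(z)$ with
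\[
\textstyle\sum_{z'\notin K}p(z')\,(g(z')-g(K))>0 .
\]
Such a row has $p(Z\setminus K)>0$, and we return the inequality $\bar p\cdot g\le g(K)$. If there is no such row, accept $g$. An accepted $g$ satisfies $|g|\le\lambda$, and $\val\le g$ by Theorem \ref{th:red}(b).

\emph{If no point is accepted.} The exit laws in the returned list, together with the jumps to $\bot$, form a finite MDP. Let $v$ be its maximal probability of reaching $\top$, and let $\vartheta$ be its maximal expected absorption time. Then $1\le\vartheta\le T$ on classes. Each listed exit law $\bar p$ of $K$ satisfies $\bar p\cdot v\le v(K)$ and $\bar p\cdot\vartheta\le\vartheta(K)-1$. The cube of side $\kappa$ centered at $v+\kappa\vartheta$ lies in $[0,2]^m$, and each $g$ in it satisfies
\[
\bar p\cdot g\le v(K)+\kappa(\vartheta(K)-1)+\kappa/2\le g(K).
\]
By Fact \ref{f:ell}, some point of this cube must violate $|g|\le\lambda$. Hence $|v|>\lambda-2m\kappa T=\lambda-\eps/4$.

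\emph{Bisection.} The first outcome holds for $\lambda=m$ with $g\equiv1$. The conclusion of the second holds for $\lambda=0$ with the empty list. Bisect until the two values of $\lambda$ differ by at most $\eps/4$. We obtain an accepted $g$ and a finite MDP with $|g|-|v|\le\eps/2$. Since $g\ge0$ satisfies the inequalities of all exit laws, $v\le g$. Therefore $0\le g-v\le\eps/2$ in every entry.

\emph{The policy.} Take an optimal memoryless policy of the finite MDP. If it selects in $K$ the exit law of $p_K\in\cP(z_K)$, let $\sigma_0$ play $p_K$ at $z_K$ and navigate to $z_K$ with tolerance $\tau'$ elsewhere in $K$. At all other states $\sigma_0$ is arbitrary. Let $\alpha$ be the least of the numbers $p_K(Z\setminus K)$, or $1$ if there are none.

Couple the resulting process with the ideal one in which every navigation succeeds. The ideal process reaches $\cW$ with probability at least $v$. In expectation, it makes at most $T$ visits to classes before the quotient is absorbed, and at most $1/\alpha$ navigations per visit. So $\sigma_0$ reaches $\cW$ with probability at least $v-T\tau'/\alpha$. Choose $\tau'=\eps\alpha/(4T)$ and $\tau=\eps/8$. Then $\underline v=v-\eps/2$ and $\overline v=g$ have the required properties. All steps take polynomial time because $\log T$ is polynomial.
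\end{proof}

\begin{remark}\label{rem:online}
The description of $\sigma$ consists of the components with their orderings, the pairs $(z_K,p_K)$, and the tolerances $\tau,\tau'$. When the policy is executed, the navigation rows are obtained from \eqref{eq:nav} by Fact \ref{f:alg}(b). They are rational, but their bit length may be exponential in $N$ and grows with the round number. We make no claim that this on-line computation is polynomial.
\end{remark}

\section{CONTROLLER SYNTHESIS FOR CONTINUOUS-STATE SYSTEMS}

\subsection{EXACT ABSTRACTIONS}

Call $y[k]=\cF_{a[k]}(x[k])+u[k]$ the \emph{target}. The law of the next state depends only on the target, so we use targets as abstract actions.

Fix $\xi>0$, and partition $D$ by a grid $P$ of half-open boxes of diameter at most $\xi/\ell$. For each mode $a$ and cell $Q$, one oracle call at the center of $Q$ gives a rational point $\bar F_{a,Q}$ with $\|\cF_a(x)-\bar F_{a,Q}\|\le\xi$ on $Q$.

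\begin{definition}[Target Abstraction]
For $\xi\le r\le\bar\rho-\xi$, the chain $\cC_r$ has states $P\times S$, Rabin pairs $(P\times E_i,P\times F_i)$, and rows
\[
\cP(Q,s)=\{p_{y,s}:y\in\bar F_{a,Q}+rU,\ a\in A\},
\]
where $p_{y,s}(Q',s')=\Pr\big(y+w\in Q',\ \theta(s,L(y+w))=s'\big)$. Its value is denoted by $\val_r$.
\end{definition}

\begin{proposition}\label{pr:sand}
For $x\in Q$, we have $V_{r-\xi}(x,s)\le\val_r(Q,s)\le V_{r+\xi}(x,s)$. Every policy of $\cC_r$ is realized by an $(r+\xi)$-policy of \eqref{eq:sys} with the same acceptance probability.
\end{proposition}
\begin{proof}
Since $U$ is convex and contains $B$, we have $r'U+\xi B\subseteq(r'+\xi)U$ for all $r'\ge0$. Under an $(r-\xi)$-policy, a target chosen in cell $Q$ with mode $a$ therefore lies in $\bar F_{a,Q}+rU$. So the sequence of cells and automaton states is a run of $\cC_r$, for the filtration generated by the $x[k]$. This gives the first inequality.

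Conversely, when a policy of $\cC_r$ selects $a$ and $y$, apply mode $a$ and the input $u=y-\cF_a(x)\in(r+\xi)U$. The cells and automaton states then have exactly the law prescribed by that policy.
\end{proof}

\begin{lemma}\label{lem:poly}
If $\psi=0$ and $r$ is rational, then $\cC_r$ is a polynomial chain. It can be constructed in time polynomial in $|P|$ and the size of the data.
\end{lemma}

The proof is a standard computation with parametric polytopes and is given in the Appendix. We can now solve Subproblem 1.1.

\begin{theorem}\label{th:main}
Fix $n$, and let Assumptions \ref{as:geo}--\ref{as:noise} hold. Let $\eps\in(0,1]$ and $\delta$ be rational, with $0<\delta\le\min(\rho,\bar\rho-\rho)$. Then one can compute piecewise constant functions $\underline v,\overline v$ and a description of a $\rho$-policy $\mu$, in the sense of Remark \ref{rem:online}, that satisfy \eqref{eq:goal}. The time is polynomial in the size of the instance, $\ell\operatorname{diam}(D)/\delta$ and $\log(1/\eps)$. Each $\cF_a$ is evaluated $O((1+\ell\operatorname{diam}(D)/\delta)^n)$ times.
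\end{theorem}
\begin{proof}
Put $\xi=\delta/3$, and choose rationals
\begin{equation}\label{eq:r}
r_-\in[\rho-2\xi,\rho-\xi],\qquad r_+\in[\rho+\xi,\rho+2\xi].
\end{equation}
This is the only use of $\rho$, which may thus be any real number known through approximations. Proposition \ref{pr:sand} gives
\begin{equation}\label{eq:chain}
V_{\rho-\delta}\le\val_{r_-}\le V_\rho\le\val_{r_+}\le V_{\rho+\delta}.
\end{equation}

Let $N=|P||S|$, $\gamma=\eps/4$ and $\eta=\gamma/(4N)$, so that $e^{2N\eta}-1\le\gamma$. In the density, replace the exponential function by a Taylor polynomial with relative error at most $\eta/4$ on the range of $\psi$ over $\operatorname{supp}f$, and normalize. Degree $O(\sup|\psi|+\log(1/\eta))$ suffices. The new density is piecewise polynomial with rational coefficients and is $\eta$-close to $f$. By Lemma \ref{lem:poly}, it yields polynomial chains $\cC'_{r_\pm}$. Their rows are $\eta$-close to the rows of $\cC_{r_\pm}$ with the same targets.

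Apply Theorem \ref{th:chain} with tolerance $\gamma$. It gives a lower bound $\underline v'$ and a staged policy for $\cC'_{r_-}$, and an upper bound $\overline v'$ for $\cC'_{r_+}$. Set $\underline v=\underline v'-2\gamma$ and $\overline v=\overline v'+\gamma$. Let $\mu$ use the modes and targets of the staged policy. By Proposition \ref{pr:sand}, $\mu$ is a $\rho$-policy. Lemma \ref{lem:rel}, used in both directions, gives
\begin{equation}\label{eq:sharp}
\val_{r_-}-\eps\le\underline v\le J_\mu,\qquad\val_{r_+}\le\overline v\le\val_{r_+}+\eps .
\end{equation}
Together, \eqref{eq:chain} and \eqref{eq:sharp} give \eqref{eq:goal}.
\end{proof}

The case $\rho=\delta$ applies to switched systems. If such a system is given an additive input of arbitrarily small range $\delta U$, the computed controller performs within $\eps$ of every switching policy of the original system.

\subsection{STATE SPACE REFINEMENT}

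Algorithm \ref{alg:ref} halves the margin, and with it the mesh, until the bounds are close. By \eqref{eq:goal}, its output solves Problem 1 whenever it stops.

\begin{algorithm}[H]
\caption{Controller Synthesis with Refinement}\label{alg:ref}
\begin{algorithmic}[1]
\STATE \textbf{Input}: system \eqref{eq:sys}, DRA $\mathcal A$, threshold $\eps_{thr}>0$, rational $\delta_0$ with $0<\delta_0\le\min(1,\rho,\bar\rho-\rho)$
\FOR{$\delta=\delta_0,\ \delta_0/2,\ \delta_0/4,\ldots$}
\STATE Compute $\underline v,\overline v,\mu$ by Theorem \ref{th:main} with $\eps=\delta$
\STATE If $\eps_{max}:=\max(\overline v-\underline v)\le\eps_{thr}$, return $\underline v,\overline v,\mu$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:ref}
Fix a system satisfying Assumptions \ref{as:geo}--\ref{as:noise}. There is a constant $c$, depending only on $U$ and $f$, and for each DRA a nondecreasing function $\Phi:[0,\bar\rho]\to[0,|S|\vol D]$, such that every pass of Algorithm \ref{alg:ref} satisfies
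\begin{equation}\label{eq:gap}
\eps_{max}\le c\,\big(\delta+\Phi(\rho+\delta)-\Phi(\rho-\delta)\big).
\end{equation}
Consequently:

(a) For all $\rho\in(0,\bar\rho)$ outside a countable set, the algorithm terminates for every DRA and every $\eps_{thr}>0$.

(b) For almost every $\rho$, we have $\eps_{max}=O(\delta)$, and the final partition has $O(\eps_{thr}^{-n})$ cells as $\eps_{thr}\to0$. The constants depend on the instance.

(c) Let $H$ be an interval with $H+[-\delta_0,\delta_0]\subseteq[0,\bar\rho]$, and let $\alpha\in(0,1)$. For all $\rho\in H$ outside a set of measure at most $\alpha|H|$, the running time is polynomial in the size of $\mathcal A$, $1/\eps_{thr}$, $1/\alpha$, $1/|H|$ and $1/\delta_0$.
\end{theorem}
\begin{proof}
Let $\Phi(\rho)=\sum_s\int_DV_\rho(x,s)\,dx$. We take lower integrals, so no measurability of $V_\rho$ is needed. Put $d=\val_{r_+}-\val_{r_-}\ge0$. By \eqref{eq:chain},
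\[
\textstyle\sum_{Q',s'}\vol(Q')\,d(Q',s')\le\Phi(\rho+\delta)-\Phi(\rho-\delta).
\]

One step of noise turns this average bound into a uniform one. The density $f$ is bounded and of bounded variation, so $\int|f(x-y)-f(x-y')|\,dx\le\Lambda\|y-y'\|$ for some $\Lambda$. Fix $(Q,s)$, $a\in A$ and $u\in U$, and let $p_\pm$ be the rows with targets $\bar F_{a,Q}+r_\pm u$. We have $r_+-r_-\le2\delta$ and $p_-(Q',s')\le\vol(Q')\sup f$. Hence
\begin{align*}
p_+\cdot\val_{r_+}-p_-\cdot\val_{r_-}&=(p_+-p_-)\cdot\val_{r_+}+p_-\cdot d\\
&\le2\Lambda\delta\|u\|+(\sup f)\big(\Phi(\rho+\delta)-\Phi(\rho-\delta)\big).
\end{align*}
Take the supremum over $a$ and $u$ and use Theorem \ref{th:red}(a). This bounds $d(Q,s)$ by the last expression with $\|u\|$ replaced by its maximum over $U$. By \eqref{eq:sharp}, $\eps_{max}\le\max d+2\delta$, and \eqref{eq:gap} follows.

A monotone function has countably many discontinuities, and there are countably many DRAs over $\Sigma$. This proves (a). A monotone function is differentiable almost everywhere, which proves (b). For (c), the mean of the right side of \eqref{eq:gap} over $\rho\in H$ is at most $c\delta(1+2|S|\vol D/|H|)$. Consider the first pass at which this quantity is at most $\alpha\eps_{thr}$. By Markov's inequality, the algorithm has stopped by that pass except on a set of measure at most $\alpha|H|$. Theorem \ref{th:main} bounds the time.
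\end{proof}

The bound on $d$ does not require $r_\pm$ in \eqref{eq:r} to be rational. Taking $r_\pm=\rho\pm2\xi$ and using Proposition \ref{pr:sand} shows that
\begin{equation}\label{eq:cont}
\sup(V_{\rho+\xi}-V_{\rho-\xi})\to0\quad\text{as }\xi\to0
\end{equation}
at every continuity point $\rho\in(0,\bar\rho)$ of $\Phi$.

\subsection{RECTANGULAR SYSTEMS}

For the rectangular structure used in \cite{DHC}, the counter and the on-line computation of Remark \ref{rem:online} can be avoided.

\begin{assumption}\label{as:rect}
The components $w_i$ are independent. Each has a one-variable density of the form in Assumption \ref{as:noise} that is positive almost everywhere on an interval and zero outside it. For some rational $h_0$, the endpoints of these intervals and of the sides of $D$ lie in $h_0\mathbb Z$, and $L$ is constant on each open cube of the grid $h_0\mathbb Z^n$.
\end{assumption}

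A \emph{lookup table} stores a mode $a$ and a target $y$ for each pair $(Q,s)$, and applies $u=y-\cF_a(x)$.

\begin{theorem}\label{th:rect}
Fix a system satisfying Assumptions \ref{as:geo}--\ref{as:rect}, and let $\delta,\eps$ be as in Theorem \ref{th:main}. Then \eqref{eq:goal} can be achieved with a lookup table $\mu$, by solving two finite MDPs, in time polynomial in the size of $\mathcal A$, $1/\delta$ and $1/\eps$. For all but countably many $\rho$, lookup tables approach $V_\rho$ uniformly on $D\times S$.
\end{theorem}
\begin{proof}
Put $\xi=\delta/4$. Let $P$ be the grid whose mesh $h$ is the largest number $h_0/j$, $j\in\mathbb N$, not exceeding $\xi/\ell$. Let $M$ bound the marginal densities. Let $\varphi$ be the least mass that a marginal gives to a subinterval of its support of length $h/2$. No polynomial piece inside these intervals vanishes identically, so $1/\varphi$ is polynomial in $1/h$. Put $N=|P||S|$, $\gamma=\eps/8$ and $\eta=\gamma/(4N)$. Let $\zeta$ be the largest number $h/(2j)$, $j\in\mathbb N$, with $nM\zeta/\varphi\le\eta$.

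We claim that every row $p_{y,s}$ is $\eta$-close to a mixture of the rows $p_{y',s}$, where $y'$ ranges over the corners of a cube of the grid $\zeta\mathbb Z^n$ containing $y$.

Consider one coordinate, with $y_i$ between consecutive grid points $y^0<y^1$. By symmetry, assume $[y^0,y^1]\subseteq[kh,kh+h/2]$ for an integer $k$. For targets in $[y^0,y^1]$, the shifted support is covered by a fixed list of intervals of the $h$-grid, and overlaps each of them, except the rightmost, in length at least $h/2$. The mass of the rightmost interval is monotone in the target. So some mixture of the targets $y^0$ and $y^1$ gives that interval exactly the same mass as $y_i$ does. Every other interval in the list has mass at least $\varphi$, and this mass varies by at most $M\zeta$ over $[y^0,y^1]$. The two distributions over intervals are therefore $(M\zeta/\varphi)$-close. By independence, taking products over the coordinates gives $\eta$-close distributions over cells. The next automaton state is a function of $s$ and the next cell, which proves the claim.

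Let $\mathcal M_r$ be the finite MDP obtained from $\cC_r$ by keeping only targets in $\zeta\mathbb Z^n$. It has polynomially many actions. Since $\zeta\le\xi$, the corners around a target of $\cC_{r-\xi}$ are targets of $\mathcal M_r$. By Fact \ref{f:mdp}, allowing mixtures does not change the value of $\mathcal M_r$. Lemma \ref{lem:rel} and Proposition \ref{pr:sand} therefore give
\[
V_{r-2\xi}-\gamma\le\val(\mathcal M_r)\le V_{r+\xi}.
\]

Choose rationals $r_-\in[\rho-2\xi,\rho-\xi]$ and $r_+\in[\rho+2\xi,\rho+3\xi]$. Replace the rows of $\mathcal M_{r_\pm}$ by $\eta$-close rational rows, as in the proof of Theorem \ref{th:main}. By Fact \ref{f:mdp}, compute the resulting values $v_\pm$ and an optimal memoryless policy for $r_-$. Lemma \ref{lem:rel} shows that the replacement changes each value by at most $\gamma$. Applied to chains with one row per state, it shows the same for the acceptance probability of this policy. So the policy is a lookup table that satisfies \eqref{eq:goal} with $\underline v=v_--\gamma$ and $\overline v=v_++2\gamma$. The last statement follows from \eqref{eq:cont}.
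\end{proof}

\section{CASE STUDY}

The bistable switch studied in \cite{DHC} has Lipschitz dynamics, box labels, a box of inputs and independent truncated Gaussian noise. Theorems \ref{th:main}--\ref{th:rect} therefore apply to it, although we do not know whether its particular input bound is exceptional in Theorem \ref{th:ref}. Here we study three examples that can be solved by hand. Each has one mode, $U=B$, $\bar\rho=2$ and a sufficiently large cube as its domain.

\subsection{ONE INPUT PER CELL}

Let $n=1$ and $\cF(x)=x/2$, let $w$ be uniform on $[-1,1]$, and require that the state always stay in $[-1,1]$.

\begin{proposition}\label{pr:cell}
For every $\rho\in[1/2,2]$ and $x[0]\in[-1,1]$, the optimal probability is $1$. For every finite Borel partition, every policy whose input depends only on the sequence of visited cells satisfies the specification with probability $0$.
\end{proposition}
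\begin{proof}
The feedback $u=-x/2$ is safe. Now suppose there are $M$ cells. Given the path up to time $k-1$, the state $x[k]$ is uniform on an interval of length $2$, and $u[k]$ takes one of $M$ known values. The set of $x$ with $|x/2+u|\le1/(4M)$ for one of these values has length at most $1$. So $|y[k]|>1/(4M)$ with probability at least $1/2$, and then $x[k+1]$ is unsafe with probability at least $1/(8M)$. This risk recurs every two steps.
\end{proof}

All controllers produced by the interval abstractions of \cite{DHC} are of this type, so no refinement rule makes them converge on this example.

\subsection{OPTIMAL POLICIES AND MEMORY}

Let $n=2$ and $\cF\equiv0$, and let $w$ be uniform on $I=[0,1]^2$. Let $G=\{x:x_1>1,\ x_1-1<x_2<1\}$, and call the points outside $I\cup G$ \emph{bad}. The specification requires infinitely many visits to $G$ and no visit to a bad point. A \emph{finite-memory policy} has the form $u[k]=\mu(q[k],x[k])$, $q[k+1]=\nu(q[k],x[k])$, with Borel maps $\mu,\nu$ and finitely many memory values $q$. This class includes all policies that are memoryless in the product with a DRA.

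\begin{proposition}\label{pr:mem}
For every $\rho\in(0,2]$, the optimal probability is $1$ and no policy attains it. Every finite-memory policy satisfies the specification with probability $0$.
\end{proposition}
\begin{proof}
For $0<t<1$, the input $(t,0)$ leaves $I$ with probability $t$ and hits a bad point with probability $t^2/2$. Use $t=\eps2^{-j}$ while waiting for the $j$th visit to $G$. The total probability of failure is at most $\eps$.

Let $b(u)$ be the probability that $u+w$ is bad. The function $b$ is continuous and vanishes only at $u=0$. A policy that avoids bad points almost surely must therefore always play $0$, and then it never visits $G$. So no policy is optimal.

For a finite-memory policy, put $\beta(q)=\int_Ib(\mu(q,x))\,dx$. The path up to time $k$ determines $u[k]$ and $q[k+1]$. Given this path, $x[k+2]$ is bad with probability at least $\beta(q[k+1])-2\|u[k]\|$.

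The following holds almost surely on the event that no bad point is visited. Fact \ref{f:levy} gives $b(u[k])\to0$, so $u[k]\to0$. Applied to even and odd times separately, it also gives $\beta(q[k])\to0$. Since the memory is finite, $\beta(q[k])=0$ for all large $k$. Whenever $\beta(q[k])=0$ and $x[k]\in I$, we have $u[k]=0$ almost surely, because $x[k]$ has a density given the past. Then $x[k+1]\in I$ as well. Finally, $u[k]\to0$ implies that $I$ is visited infinitely often. So the path eventually stays in $I$ and visits $G$ only finitely often.
\end{proof}

This settles in the negative the existence question noted in \cite{DHC}. It also shows that Theorem \ref{th:rect} fails once a label boundary is allowed to be slanted.

\subsection{THE MARGIN}

Let $w$ be uniform on $I=[0,1]^n$, let $\rho=1$ and $x[0]=0$, and require that the state always stay in $I$.

\begin{proposition}\label{pr:query}
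Consider a deterministic algorithm that accesses a $1$-Lipschitz map $\cF$ only by evaluation and always returns a number $v$ with $V_1-1/3\le v\le V_{1+\delta}+1/3$. If $0<\delta\le1/4$, it makes at least $\lfloor1/(4\delta)\rfloor^n$ evaluations in the worst case. For $\delta=0$, no such algorithm exists.
\end{proposition}
\begin{proof}
Let $\mathbf e$ be the first unit vector. For $\cF\equiv\mathbf e$, the input $-\mathbf e$ gives $V_1=1$, so $v\ge2/3$. If the algorithm makes fewer evaluations than stated on this map, it misses an open cube in $I$ of side $4\delta$, with some center $x^*$. It then returns the same $v$ for
\[
\cF'(x)=\big(1+\max(0,2\delta-\|x-x^*\|)\big)\,\mathbf e .
\]

Consider any $(1+\delta)$-policy for $\cF'$. The probability of leaving $I$ at step $k$ is at least $\min(1,\|y[k]\|)$. By Fact \ref{f:levy}, $y[k]\to0$ on almost every safe path. By the same fact, almost every such path has $\|x[k]-x^*\|\le\delta/2$ infinitely often. At those times the first coordinate of $y[k]$ is at least $\delta/2$, which contradicts $y[k]\to0$. So $V_{1+\delta}=0$ for $\cF'$, and the answer $v$ is wrong.

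For $\delta=0$, any finite set of evaluations misses some cube, and the same argument applies.
\end{proof}

\subsection{DISCUSSION}

The bound $\overline v$ of Theorem \ref{th:main}, with $\eps=1/3$, meets the requirement of Proposition \ref{pr:query} using $O(\delta^{-n})$ evaluations. So this order is optimal, and neither the exponential dependence on $n$ nor the exceptional input bounds can be avoided in the evaluation model.

The method has two further limitations. The controller cancels $\cF_a(x)$ exactly, so it presumes an exact model and exact state measurements. It also needs inputs in every direction, so our results do not establish convergence for underactuated systems or for purely switched ones.

\section{CONCLUSION}

For fully actuated stochastic systems of fixed dimension satisfying Assumptions \ref{as:geo}--\ref{as:noise}, we showed that $\omega$-regular synthesis can be carried out in polynomial time up to an input margin. Refinement removes the margin for all but countably many input bounds. The proof combines an abstraction that has no transition error with an algorithm that collapses limit components and then solves a well-conditioned linear program. Near-optimal control can require unbounded memory, but lookup tables suffice for rectangular systems outside the exceptional input bounds. Extending these guarantees to underactuated systems, and bounding the on-line cost of the general controller, remain open.

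\appendix
\subsection*{Proof of Lemma \ref{lem:poly}}

When $\psi=0$, the normalizing constant of $f$ is rational. Each entry of $p_{y,s}$ is a sum of integrals $\int_{G\cap(H-y)}f(w)\,dw$, where $G$ is a polytope on which $f$ is a polynomial and $H$ is the intersection of a cell with a label polytope.

Write $G\cap(H-y)=\{w:Mw\le b(y)\}$, with $b$ affine in $y$. For each set $J$ of $n$ linearly independent rows of $M$, the candidate vertex $w_J(y)=M_J^{-1}b_J(y)$ is affine in $y$, and so is each slack $b_i(y)-M_iw_J(y)$. Form the hyperplane arrangement given by the zero sets of all nonconstant slacks, over all $G,H,J,i$. Since $n$ is fixed, it has polynomial size and can be constructed in polynomial time.

On a full-dimensional open cell of the arrangement, all slacks have constant sign. These signs determine which candidates are vertices, which of them coincide, and which constraints are tight at each. So the face lattice of $G\cap(H-y)$ is constant on the cell. If the polytope is not full-dimensional, the integral is zero. Otherwise, its barycentric subdivision consists of polynomially many simplices, whose vertices are affine in $y$ and whose determinants do not vanish on the cell, and hence keep their signs. Pulling each of these simplices back to the standard one expresses the integral as a rational polynomial in $y$, computable in polynomial time.

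The map $y\mapsto p_{y,s}$ is continuous, because translation is continuous in $L^1$. So the same polynomials describe it on the closure of the cell. Intersecting the closed cells with the polytopes $\bar F_{a,Q}+rU$ and triangulating gives the required presentation of $\cP(Q,s)$. \qed

\end{document}
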